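# One-Sided Fourier Features: A Half-Period Threshold and a Gaussian Error Floor for Learning and Control

Claude

*Autonomous unpublished manuscript*

The Fourier basis of the FALCON flow controller, like the standard one in reinforcement learning, uses only nonnegative frequency vectors. In two or more variables it omits interactions as simple as $\sin(x_1-x_2)$. We determine what this omission costs. On the box $[-a,a]^d$, a trigonometric polynomial containing an omitted frequency has an exact, square-summable expansion in the remaining features if and only if $a<\pi/2$. We then study disturbance rejection with known input gain, well-spread sensor readings, and ridge regression of slowly growing order. For such a polynomial, the regret is polylogarithmic below the threshold and $T^{2a/\pi-1+o(1)}$ for $\pi/2<a<\pi$. For independent Gaussian readings of variance $\sigma^2$, an error remains at every order. As $\sigma\to0$ it is $e^{-\pi^2/(3\sigma^2)}$ up to powers of $\sigma$. For $\sin(x_1-x_2)$ we find its exact asymptotics, using the threefold symmetry of random plane partitions.

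Controllers that reject gusts must learn how several sensor readings act together. A convenient approach fits a linear model to Fourier features of the readings and plans with the fitted model. Lale et al. [1] took this approach in FALCON, which controlled the lift of a wing in a turbulent wake after less than nine minutes of training.

Their features are $\cos(\omega^\top x)$ and $\sin(\omega^\top x)$, where the integer vector $\omega$ has no negative entry. We call this basis *one-sided*. The same restriction appears in the cosine basis of Konidaris et al. [2], now textbook material [3]. In one variable it loses nothing. In several variables it removes every *mixed* frequency, meaning one with both a positive and a negative entry. Over a full period, $\sin(x_1-x_2)$ is orthogonal to all the features, although a difference between two pressure taps is a natural thing for a wing to respond to.

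The guarantees in [1] rest on Jackson's theorem, which needs frequencies of all signs. Yet the controller works. Sensor readings need not fill a period, so the remaining features might make up for the missing ones. This raises our question: **when can one-sided features learn the frequencies that they omit, and at what price?**

In this article we answer it for readings in a box and for independent Gaussian readings. The nearest existing theory concerns approximation on an arc by analytic functions of one variable [4–6]. That theory cannot detect the effects found here, because real one-sided features are complete in one variable.

## Results

### Half a period is the threshold for exact representation

Suppose that $a<\pi/2$. Choose a smooth periodic function $\chi$ with mean zero that equals 1 on $[-2a,2a]$. The product $\sin(x_1-x_2)\chi(x_1+x_2)$ agrees with $\sin(x_1-x_2)$ on $[-a,a]^2$. Its frequencies are $(j\pm1,j\mp1)$ with $j\ne0$, and none is mixed.

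In $d$ variables this device needs $a<\pi/d$. Theorem 2 shows that the true threshold is $\pi/2$ in every dimension, for every trigonometric polynomial with a mixed frequency. Below the threshold, the coefficients obey a bound independent of $d$. At or above it, no square-summable expansion exists.

The threshold follows from a formula, valid up to constant factors, for the trade-off between error and coefficient size for every square-integrable target (Theorem 1).

### Regret changes at the same threshold

Ridge regression penalizes large coefficients, so this trade-off governs learning. Table 1 gives the resulting regret.

**Table 1 | Regret of one-sided features with known input gain (Theorem 5 and Corollary 7)**

| Readings | Disturbance map | Regret after $T$ steps |
|---|---|---|
| Box, $a<\pi/2$ | Polynomial with a mixed frequency | $\mathrm{polylog}(T)$ at order $\lceil\log^2T\rceil$ |
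| Box, $\pi/2<a<\pi$ | Same | $T^{2a/\pi-1+o(1)}$ |
| Box, any $a<\pi$ | Worst case in the unit ball of $C^m$ | $\Theta(T/\log^{2m}T)$ |
| Independent Gaussian | Polynomial with a mixed frequency | $\Omega(T)$ in expectation |

A single sinusoid thus produces regret larger than $\sqrt T$ once the readings span more than three quarters of a period.

### Gaussian readings leave an error floor

Gaussian readings reach every part of the period. For independent centered readings of standard deviation $\sigma$, the least mean squared error for $\sin(x_1-x_2)$, over all orders and all coefficients, is

$$(1+o(1))\,\frac{\pi\,\Gamma(1/3)}{\Gamma(2/3)^2}\,\frac{e^{-\pi^2/(3\sigma^2)}}{\sigma^2}\qquad(\sigma\to0).$$

Theorem 6 also gives bounds for every $\sigma$. At $\sigma=0.3$ the floor is below $2\times10^{-13}$. At $\sigma=1$, the scale of standardized data, it exceeds a quarter of the variance of the target.

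## Discussion

The scaling of sensor readings determines what a one-sided model can learn. When each reading stays within less than half a period, every omitted sinusoid can be rebuilt from the other features. This may help explain why such bases work in practice. Scaling does not rescue the worst case over a smoothness class, where the rate is logarithmic for every box. Including frequencies of all signs removes the threshold, at the cost of more features.

Our results concern the basis as published, and we have not examined the code or data of [1]. The regret theorem assumes a known input gain, omits lasso selection, and lets the order grow. It therefore does not describe the order-three wind tunnel model. The Gaussian floor does apply to every order and every subset of the features. Its value for correlated Gaussian readings remains open.

## Methods

### Overview

Fix $d\ge2$ and let $\mathbb N=\{0,1,\dots\}$. Let $\mathcal V$ be the space of series

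$$g(x)=\sum_{\omega\in\mathbb N^d}\big[\alpha_\omega\cos(\omega^\top x)+\alpha'_\omega\sin(\omega^\top x)\big],\qquad \|g\|_*^2=\sum_\omega(\alpha_\omega^2+\alpha_\omega'^2)<\infty,$$

with $\alpha'_0=0$. These are the real functions in $L^2(\mathbb T^d)$ with no mixed frequency, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. The subspace $\mathcal V_n$ with $\|\omega\|_1\le n$ is the basis counted in Eq. (9) of [1]. A *mixed polynomial* is a real trigonometric polynomial with at least one mixed frequency.

For $0<a<\pi$, let $X=[-a,a]^d$, write $\|\cdot\|$ for the norm of $L^2(X)$, and set

$$J_a(f,\tau)=\min_{g\in\mathcal V}\ \|f-g\|^2+\tau\|g\|_*^2 .$$

Define $x(w)$ for real $w$ by $\tan(x(w)/2)=\tan(a/2)\tanh(w/2)$, and put

$$Uf(w)=f\big(x(w_1),\dots,x(w_d)\big)\prod_j\operatorname{sech}^2(w_j/4),\qquad \mu(\xi)=\min\Big\{\sum_j\xi_j^+,\ \sum_j\xi_j^-\Big\}.$$

Here $\xi_j^\pm=\max(\pm\xi_j,0)$. The Fourier transform is $\widehat F(\xi)=\int F(w)e^{-i\xi^\top w}dw$.

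We write $\asymp$ for equality up to constant factors. Constants may depend on $a$, $d$, the smoothness $m$, a fixed polynomial target and the fixed parameters below. They never depend on $\tau$, $T$, $n$ or $\sigma$.

### Learning and control algorithm

The plant is

$$y_{t+1}=f(x_t)+u_t+e_{t+1},$$

with lift $y_t$, sensor readings $x_t$, input $u_t$, noise $e_t$ and unknown disturbance map $f$. Fix $\lambda>0$ and set $u_1=0$. For $M=1,2,4,\dots$, compute

$$\hat f_M=\arg\min_{g\in\mathcal V_n}\sum_{t\le M}\big(y_{t+1}-u_t-g(x_t)\big)^2+\lambda\|g\|_*^2,$$

and apply $u_t=-\hat f_M(x_t)$ for $M<t\le2M$. This uses the estimator and doubling schedule of [1], with one-step predictive control for the cost $y^2$. The conditional expected excess cost over a controller that knows $f$ sums to

$$\mathrm{Regret}(T)=\sum_{t\le T}\big(f(x_t)+u_t\big)^2 .$$

### Approximation and performance guarantees

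1. For readings in a box, we characterize the regularized error of every target and derive matching upper and lower bounds on regret.
2. For independent Gaussian readings, we determine the exponential order of the error floor for every mixed polynomial, and its constant for $\sin(x_1-x_2)$.

The $\sqrt T$ regret bound of Kakade et al. [7] assumes that the features contain the true dynamics. Fourier extension [8] exploits redundancy on a subinterval, but keeps frequencies of both signs. Norm-constrained Hardy approximation on an arc goes back to Krein and Nudel'man [4]. Baratchart et al. [5] obtained its rates by diagonalizing a Toeplitz operator, and our change of variables is the one behind that diagonalization. The subspace $\mathcal V$ is classical in function theory [9], but to our knowledge the following results are new. All proofs are in the Supplementary Material.

**Theorem 1.** For $0<a<\pi$, real $f\in L^2(X)$ and $0<\tau\le1$,

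$$J_a(f,\tau)\asymp\int_{\mathbb R^d}\min\{1,\tau e^{2\pi\mu(\xi)}\}\,|\widehat{Uf}(\xi)|^2\,d\xi,$$

with constants depending only on $a$ and $d$. Moreover, $f$ is the restriction of an element of $\mathcal V$ if and only if $\int e^{2\pi\mu}|\widehat{Uf}|^2<\infty$.

In particular $J_a(f,\tau)\to0$ as $\tau\to0$, so the features are complete on $X$. However, a wave of frequency $\xi$ in the variable $w$ requires coefficients of size $e^{\pi\mu(\xi)}$.

**Theorem 2.** Let $0<a<\pi$ and $\beta=\min\{1,2(1-a/\pi)\}$. Let $f$ be a mixed polynomial whose frequencies have $\ell_1$-norm at most $N$.

(i) Some $g\in\mathcal V$ equals $f$ on $X$ if and only if $a<\pi/2$. In that case one can take $\|g\|_*\le\tan^N(\pi/4+a/2)\,\|f\|_{L^\infty(\mathbb T^d)}$.

(ii) For small $\tau$, we have $c\tau^\beta\le J_a(f,\tau)\le C\tau^\beta\log^C(1/\tau)$.

(iii) For each integer $m\ge1$ and small $\tau$, the supremum of $J_a(\cdot,\tau)$ over the unit ball of $C^m(\mathbb T^d)$ is $\asymp\log^{-2m}(1/\tau)$.

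The cosine basis of [2] lies exactly at the threshold.

**Corollary 3.** The functions $\cos(\omega^\top x)$, $\omega\in\mathbb N^d$, are complete in $L^2([0,\pi]^d)$. No mixed polynomial has a square-summable expansion in them on $[0,\pi]^d$.

We turn to the closed loop.

**Assumption 4.** The readings and the noise are adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_t$, the noise $e_{t+1}$ is centered and sub-Gaussian with a fixed parameter. For some fixed $h\ge1$, the law of $x_t$ given $\mathcal F_{t-h}$ is supported on $X$ and has a density there between two fixed positive constants.

Allowing $h>1$ permits $x_t$ to contain a short history of readings.

**Theorem 5.** Suppose that Assumption 4 holds, $0<a<\pi$, and $\log^2T\le n\le T^{o(1)}$. For large $T$, each of the following bounds holds with probability at least $1-1/T$.

(i) Let $f$ be a mixed polynomial. If $a<\pi/2$, then $\mathrm{Regret}(T)\le n^C$. If $a>\pi/2$, then $\mathrm{Regret}(T)=T^{2a/\pi-1+o(1)}$.

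(ii) Every $f$ in the unit ball of $C^m(\mathbb T^d)$ gives $\mathrm{Regret}(T)\le CT/\log^{2m}T$. For each $T$, some $f$ in this ball gives $\mathrm{Regret}(T)\ge cT/\log^{2m}T$.

Finally, let $x\sim\mathbf N(0,\sigma^2I_d)$ and define

$$\mathcal E_\sigma(f)=\inf_{g\in\mathcal V}\mathbb E\,|f(x)-g(x)|^2,\qquad G=\prod_{j\ge1}\big(1-e^{-j\sigma^2}\big).$$

**Theorem 6.** (i) For $f=\sin(x_1-x_2)$ and every $\sigma>0$, we have $\frac12G^2\le\mathcal E_\sigma(f)\le15\,G^2$. As $\sigma\to0$,

$$\mathcal E_\sigma(f)\sim\frac{\Gamma(1/3)}{2\,\Gamma(2/3)^2}\,G^2\sim\frac{\pi\,\Gamma(1/3)}{\Gamma(2/3)^2}\,\frac{e^{-\pi^2/(3\sigma^2)}}{\sigma^2}.$$

(ii) For every mixed polynomial $f$ and small $\sigma$,

$$\sigma^Ce^{-\pi^2/(3\sigma^2)}\le\mathcal E_\sigma(f)\le\sigma^{-C}e^{-\pi^2/(3\sigma^2)}.$$

The number $G$ is Szegő's one-step prediction error for the wrapped Gaussian weight [10]. The lower bound in (i) needs only that classical factorization. The upper bound is harder, since two nearly aligned subspaces could amplify the error exponentially. We exclude this with a cubic inequality for the $q$-Bessel kernel. That kernel appears in [11,12], but we have not found the inequality there or elsewhere.

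**Corollary 7.** Let the readings be independent draws from $\mathbf N(0,\sigma^2I_d)$, and let $f$ be a mixed polynomial. Any controller $u_t=-g_t(x_t)$, with $g_t\in\mathcal V$ chosen independently of $x_t$, has expected regret at least $T\mathcal E_\sigma(f)>0$.

## Data availability

No data or code were used.

## References

1. Lale, S. et al. FALCON: Fourier adaptive learning and control for disturbance rejection under extreme turbulence. doi:10.1038/s44182-024-00013-0 (2024).
2. Konidaris, G., Osentoski, S. & Thomas, P. Value function approximation in reinforcement learning using the Fourier basis. *Proc. AAAI* **25**, 380–385 (2011).
3. Sutton, R. S. & Barto, A. G. *Reinforcement Learning: An Introduction* (MIT Press, 2018).
4. Krein, M. G. & Nudel'man, P. Ya. Approximation of $L^2(\omega_1,\omega_2)$ functions by minimum-energy transfer functions of linear systems. *Probl. Peredachi Inf.* **11**, 37–60 (1975).
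5. Baratchart, L., Grimm, J., Leblond, J. & Partington, J. R. Asymptotic estimates for interpolation and constrained approximation in $H^2$ by diagonalization of Toeplitz operators. *Integr. Equ. Oper. Theory* **45**, 269–299 (2003).
6. Baratchart, L., Leblond, J. & Seyfert, F. Constrained $L^2$-approximation by polynomials on subsets of the circle. arXiv:1710.10808 (2017).
7. Kakade, S. et al. Information theoretic regret bounds for online nonlinear control. *Adv. Neural Inf. Process. Syst.* **33**, 15312–15325 (2020).
8. Adcock, B., Huybrechs, D. & Martín-Vaquero, J. On the numerical stability of Fourier extensions. *Found. Comput. Math.* **14**, 635–687 (2014).
9. Rudin, W. *Function Theory in Polydiscs* (Benjamin, 1969).
10. Simon, B. *Orthogonal Polynomials on the Unit Circle, Part 1* (AMS, 2005).
11. Okounkov, A. & Reshetikhin, N. Correlation function of Schur process with application to local geometry of a random 3-dimensional Young diagram. *J. Am. Math. Soc.* **16**, 581–603 (2003).
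12. Kimura, T. $q$-deformation of random partitions, determinantal structure, and Riemann–Hilbert problem. arXiv:2503.00766 (2025).
13. Bakan, A. & Kaijser, S. Hardy spaces for the strip. *J. Math. Anal. Appl.* **333**, 347–364 (2007).
14. Rudin, W. *Lectures on the Edge-of-the-Wedge Theorem* (AMS, 1971).
15. Borwein, P. & Erdélyi, T. *Polynomials and Polynomial Inequalities* (Springer, 1995).
16. Abbasi-Yadkori, Y., Pál, D. & Szepesvári, C. Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* **24** (2011).
17. Borodin, A. & Okounkov, A. A Fredholm determinant formula for Toeplitz determinants. *Integr. Equ. Oper. Theory* **37**, 386–396 (2000).

## Supplementary Material

Throughout, $z_j=e^{ix_j}$. The elements of $\mathcal V$ are the functions $g=\operatorname{Re}\Phi$ with $\Phi$ in the Hardy space $H^2(\mathbb D^d)$, and $\|g\|_*$ is the least norm of such a $\Phi$.

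### S1. Proof of Theorem 1

The function

$$z(w)=\frac{\cosh((w+ia)/2)}{\cosh((w-ia)/2)},\qquad z'(w)=\frac{i\sin a}{2\cosh^2((w-ia)/2)},$$

maps the strip $0<\operatorname{Im}w<\pi$ conformally onto the unit disc. For real $w$ it equals $e^{ix(w)}$. On the closed strip, $\operatorname{sech}^2(w/4)/\sqrt{z'(w)}$ is holomorphic and has modulus bounded above and below. In particular $\|Uf\|_{L^2(\mathbb R^d)}\asymp\|f\|$.

We use the standard description of the Hardy space of a strip [13]. The map $\Phi\mapsto(\Phi\circ z)\sqrt{z'}$ is an isomorphism from $H^2(\mathbb D)$ onto that space. Its elements are the functions whose values on $\mathbb R$ satisfy $\int(1+e^{-2\pi\xi})|\widehat F|^2<\infty$, and this integral gives an equivalent squared norm.

Multiplying by the bounded invertible factor above and taking tensor powers gives

$$\|\Phi\|_{H^2(\mathbb D^d)}^2\asymp\int e^{2\pi\sum_j\xi_j^-}|\widehat{U\Phi}|^2\,d\xi. \tag{1}$$

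Every function for which the right side is finite arises from some $\Phi$.

If $g=\operatorname{Re}\Phi$, then $2\widehat{Ug}(\xi)=\widehat{U\Phi}(\xi)+\overline{\widehat{U\Phi}(-\xi)}$. Hence (1) gives

$$\int e^{2\pi\mu}|\widehat{Ug}|^2\le C\|g\|_*^2 .$$

Combining this with $|\widehat{Uf}|^2\le2|\widehat{U(f-g)}|^2+2|\widehat{Ug}|^2$ proves the lower bound on $J_a$. It also proves that the integral condition is necessary.

Conversely, let $S=\{\tau e^{2\pi\mu}\le1\}$, which is symmetric under $\xi\mapsto-\xi$. Define $\Phi$ by letting $\widehat{U\Phi}$ equal $2\widehat{Uf}$ on $S\cap\{\sum_j\xi_j>0\}$ and zero elsewhere. On that set $\mu=\sum_j\xi_j^-$. Thus $g=\operatorname{Re}\Phi$ satisfies

$$\widehat{Ug}=1_S\,\widehat{Uf},\qquad \|g\|_*^2\le C\int_Se^{2\pi\mu}|\widehat{Uf}|^2 .$$

This proves the upper bound. Taking $S=\mathbb R^d$ proves sufficiency. ∎

### S2. Proofs of Theorem 2 and Corollary 3

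**Construction for $a<\pi/2$.** We average along analytic discs, as in proofs of the edge-of-the-wedge theorem [14]. For real $s$ and $y$,

$$|z(s+iy)|^2=\frac{\cosh s+\cos(a+y)}{\cosh s+\cos(a-y)}.$$

When $|y|\le\pi/2$, it follows that $1/\kappa\le|z|\le\kappa$, where $\kappa=\tan(\pi/4+a/2)$. Bernstein's inequality for functions of exponential type gives $|f(x+iy)|\le e^{N\|y\|_\infty}\|f\|_\infty$. Therefore $F(w)=f(x(w_1),\dots,x(w_d))$ extends holomorphically to $|\operatorname{Im}w_j|\le\pi/2$, with $|F|\le\kappa^N\|f\|_\infty$.

With $\mathbf 1=(1,\dots,1)$ and $0\le\operatorname{Im}w_j\le\pi$, set

$$\Phi\big(z(w_1),\dots,z(w_d)\big)=\frac1\pi\int_{\mathbb R}F\big(w+(s-i\pi/2)\mathbf 1\big)\frac{ds}{\cosh s}.$$

This function is holomorphic in $\mathbb D^d$ and bounded by $\kappa^N\|f\|_\infty$. For real $w$, its real part is the Poisson integral of $\zeta\mapsto F(w+\zeta\mathbf 1)$ over the strip $|\operatorname{Im}\zeta|<\pi/2$, evaluated at $0$. That integral equals $F(w)$. This proves the positive half of (i).

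**Upper bound in (ii).** Put $\theta=\pi-a$. In $-\pi\le\operatorname{Im}w\le0$, the function $z(w)$ has no zero and one simple pole, at $-i\theta$. Moving the contour to $\operatorname{Im}w=-\pi$ gives, in one variable,

$$\widehat{Uz^k}(\xi)=P_k(\xi)e^{-\theta\xi}+O(e^{-\pi\xi}),\qquad\xi\ge0. \tag{2}$$

Here $P_k=0$ for $k\le0$, and $P_k$ is a polynomial of degree exactly $k-1$ for $k\ge1$. Negative arguments are covered by $\widehat{Uz^k}(-\xi)=\overline{\widehat{Uz^{-k}}(\xi)}$.

Consequently $|\widehat{Uf}|\le C(1+|\xi|)^Ce^{-\theta\|\xi\|_1}$. Insert this and $\mu\le\|\xi\|_1/2$ into Theorem 1, and split the integral at $\pi\|\xi\|_1=\log(1/\tau)$. The result is $J_a\le C\tau$ when $\theta>\pi/2$, and $J_a\le C\tau^{2\theta/\pi}\log^C(1/\tau)$ otherwise.

**Lower bounds in (i) and (ii).** Write $f=\sum_kf_kz^k$, and reorder the variables so that some frequency has $k_1>0>k_2$. Let $\Omega_L$ be the unit cube

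$$\xi_1\in[L,L+1],\qquad-\xi_2\in[L,L+1],\qquad\xi_3,\dots,\xi_d\in[0,1].$$

By (2), $e^{\theta(\xi_1-\xi_2)}\widehat{Uf}=P+o(1)$ uniformly on $\Omega_L$ as $L\to\infty$, where

$$P=\sum_{k_1>0>k_2}f_k\,P_{k_1}(\xi_1)\,\overline{P_{-k_2}(-\xi_2)}\prod_{j>2}\widehat{Uz^{k_j}}(\xi_j).$$

The $P_k$ with $k\ge1$ are linearly independent. The functions $\widehat{Uz^k}$ are real analytic and linearly independent. So $P$ is a nonzero polynomial in $(\xi_1,\xi_2)$, with coefficients in $L^2([0,1]^{d-2})$.

Its coefficients of top degree do not change under translation in $(\xi_1,\xi_2)$. Equivalence of norms on polynomials of bounded degree then gives $\int_{\Omega_L}|P|^2\ge c$. Thus, for large $L$,

$$\int_{\Omega_L}|\widehat{Uf}|^2\ge ce^{-4\theta L},\qquad\mu\ge L\ \text{ on }\Omega_L .$$

If $a\ge\pi/2$, summing over integers $L$ shows that $\int e^{2\pi\mu}|\widehat{Uf}|^2=\infty$. This completes (i). Choosing $e^{2\pi L}=1/\tau$ gives $J_a\ge c\tau^{2\theta/\pi}$. Theorem 1 also gives $J_a\ge c\tau$, which completes (ii).

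**Part (iii).** All derivatives of $x(w)$ are bounded, and each derivative of $\operatorname{sech}^2(w/4)$ is bounded by a multiple of that function. Hence $\|f\|_{C^m}\le1$ implies $\int(1+|\xi|^{2m})|\widehat{Uf}|^2\le C$. The upper bound follows from

$$\min\{1,\tau e^{2\pi\mu}\}\le\sqrt\tau+C|\xi|^{2m}\log^{-2m}(1/\tau).$$

For the lower bound, fix a real $\chi\in C_c^\infty(\mathbb R^d)$ with $\widehat\chi(0)\ne0$. Define $f$ by $Uf=cL^{-m}\chi(w)\cos(L(w_1-w_2))$, and extend it by zero outside $X$. For small $c$ it lies in the unit ball of $C^m$.

For large $L$, the integral of $|\widehat{Uf}|^2$ over the unit ball around $(L,-L,0,\dots,0)$ is at least $c'L^{-2m}$. On that ball $\mu\ge L-1$. Take $L=1+\log(1/\tau)/(2\pi)$ and apply Theorem 1. ∎

**Proof of Corollary 3.** Translation preserves $\mathcal V$ and the class of mixed polynomials. The second claim is therefore Theorem 2(i) with $a=\pi/2$.

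For the first, put $\zeta_j=\log\frac{1+z_j}{1-z_j}$. For real $\xi$, the functions $\cos(\xi^\top\zeta)$ and $\sin(\xi^\top\zeta)$ are bounded and holomorphic on $\mathbb D^d$, with real Taylor coefficients. Their real parts are thus square-summable cosine series.

On $(0,\pi)^d$ we have $\zeta_j=s_j+i\pi/2$, where $s_j=\log\cot(x_j/2)$. The two real parts are $\cos(\xi^\top s)$ and $\sin(\xi^\top s)$, each multiplied by $\cosh(\frac\pi2\sum_j\xi_j)\neq0$. A function orthogonal to all the cosines therefore defines a finite measure in $s$ with zero Fourier transform, so it vanishes. ∎

### S3. Proof of Theorem 5

Let the run continue to time $2T$, so that the last epoch is complete. Let $\mathcal T_n$ denote the real trigonometric polynomials of degree at most $n$ in each variable.

**Empirical norms.** Videnskii's inequality [15] states that $\|g'\|_\infty\le Cn^2\|g\|_\infty$ on $[-a,a]$ for trigonometric polynomials of degree $n$. Thus $|g|$ exceeds half its maximum on an interval of length $c/n^2$. Applying this in each variable gives $\|g\|_{L^\infty(X)}^2\le Cn^{2d}\|g\|^2$ on $\mathcal T_n$.

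Take an $L^2(X)$-orthonormal basis of $\mathcal T_n$. Apply Azuma's inequality to each entry of the empirical Gram matrix, separately on each residue class of times modulo $h$. With probability at least $1-1/(2T)$, on every time interval $I\subset[1,2T]$, this matrix is within $Cn^{3d}\sqrt{\log T/|I|}$ in operator norm of its averaged conditional mean.

Set $M_0=n^{6d+1}$. By Assumption 4,

$$\sum_{t\in I}g(x_t)^2\asymp|I|\,\|g\|^2\qquad(g\in\mathcal T_n,\ |I|\ge M_0). \tag{3}$$

**Truncation.** Fix an even Gevrey cutoff $0\le\eta\le1$, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$, with $|\widehat\eta(s)|\le Ce^{-|s|^{2/3}}$. Let $\Pi$ multiply the $k$th Fourier coefficient by $\prod_j\eta(dk_j/n)$. It maps $\mathcal V$ contractively into $\mathcal V_n$.

The kernel of $\Pi$ has bounded $L^1$ norm. Since $n\ge\log^2T$, the kernel is $O(T^{-10})$ outside any fixed neighborhood of zero. The error $\epsilon=\|f-\Pi f\|_\infty$ vanishes in case (i) for large $T$. In case (ii), Jackson's theorem gives $\epsilon\le Cn^{-m}$.

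Fix $a'\in(a,\pi)$, and let $g$ attain $J_{a'}(f,1/M)$ with $M\le T$. Then $\|g\|_*^2\le CT$. Splitting the kernel at distance $a'-a$ gives

$$M\|\Pi f-\Pi g\|^2+\|\Pi g\|_*^2\le CMJ_{a'}(f,1/M)+C. \tag{4}$$

**Ridge regression.** Let $\phi_t$ be the feature vector of $x_t$, and put

$$V_M=\lambda I+\sum_{t\le M}\phi_t\phi_t^\top,\qquad\mathcal L(g)=\sum_{t\le M}(f-g)^2(x_t)+\lambda\|g\|_*^2 .$$

Completing the square gives

$$\mathcal L(\hat f_M)=\min_{\mathcal V_n}\mathcal L+\Big\|\sum_{t\le M}\phi_te_{t+1}\Big\|_{V_M^{-1}}^2 .$$

By [16, Theorem 1], with probability at least $1-\delta$ the last term is at most $C\log(\det(V_M/\lambda)/\delta^2)$ for all $M$. For $\delta=1/(2T)$, this is $O(n^d\log T)$. Together with (3) and (4), we obtain for $M_0\le M\le T$

$$M\|f-\hat f_M\|^2+\|\hat f_M\|_*^2\le C\big[MJ_{a'}(f,1/M)+M\epsilon^2+n^d\log T\big]. \tag{5}$$

For $M<M_0$, comparison with $g=0$ gives $\|\hat f_M\|_\infty\le n^C$. These epochs contribute at most $n^C$ to the regret. By (3), each later epoch contributes between

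$$cM\|f-\hat f_M\|^2-CM\epsilon^2\quad\text{and}\quad CM\big(\|f-\hat f_M\|^2+\epsilon^2\big).$$

**Upper bounds.** Sum (5) over the epochs and apply Theorem 2. If $a<\pi/2$ in case (i), choose $a'<\pi/2$, so that $MJ_{a'}(f,1/M)\le C$. If $a>\pi/2$, take $a'$ arbitrarily close to $a$, so that the right side of (5) is at most $T^{1-\beta+o(1)}$. In case (ii), use Theorem 2(iii) and $\epsilon^2\le C\log^{-4m}T$.

**Lower bounds.** Consider the epoch with $T/4<M\le T/2$. For every $\tau$,

$$\|f-\hat f_M\|^2\ge J_a(f,\tau)-\tau\|\hat f_M\|_*^2 .$$

In case (i) with $a>\pi/2$, take $\tau=T^{-1-\gamma}$ for any fixed $\gamma>0$. By Theorem 2(ii) and (5), the right side is at least

$$cT^{-\beta-\beta\gamma}-T^{-\beta-\gamma+o(1)}.$$

The first term dominates because $\beta<1$. Since $\gamma$ is arbitrary, the regret is at least $T^{1-\beta-o(1)}$, and $1-\beta=2a/\pi-1$.

In case (ii), (5) gives $\|\hat f_M\|_*^2\le CT$. Take $\tau=T^{-2}$ and the function constructed for Theorem 2(iii). Then $\|f-\hat f_M\|^2\ge c\log^{-2m}T$, which dominates $\epsilon^2$. ∎

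### S4. The Gaussian floor as a Hankel series

We extend $\mathcal E_\sigma$ to complex targets by complexifying $\mathcal V$. Translate every coordinate by $\pi$. This preserves $\mathcal V$, the class of mixed polynomials and $\sin(x_1-x_2)$. Put

$$q=e^{-\sigma^2},\qquad p=\sqrt q,\qquad D(z)=\prod_{j\ge0}(1-pq^jz).$$

By Jacobi's triple product, each coordinate now has density

$$\rho=\sum_k(-1)^kq^{k^2/2}z^k=G|D|^2$$

with respect to normalized measure on the circle. Define

$$b(z)=\frac{D(1/z)}{D(z)}=\sum_kb_kz^k,\qquad A_k=(b_{i+j+k+1})_{i,j\ge0}\quad(k\in\mathbb Z).$$

The $b_k$ are real and decay geometrically, and $|b|=1$ on the circle. So each $A_k$ is a symmetric Hilbert–Schmidt contraction on $\ell^2(\mathbb N)$. Let $A=A_1$, $\mathbf e=(1,0,0,\dots)$ and $\mathfrak m_j=\langle A^j\mathbf e,\mathbf e\rangle$.

**Lemma S1.** We have

$$\mathcal E_\sigma(\sin(x_1-x_2))=\frac{G^2}2\sum_{j\ge0}\mathfrak m_j^2,\qquad\mathcal E_\sigma(z_1\bar z_2)=G^2\sum_{j\ge0}\mathfrak m_{2j}^2 .$$

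*Proof.* Fixing the other coordinates of a one-sided polynomial leaves a one-sided polynomial. We may therefore take $d=2$. By duality, $\mathcal E_\sigma(f)^{1/2}$ is the supremum of $|\int f\bar\psi|$ over functions $\psi$ that have only mixed frequencies and unit norm in $L^2(1/(\rho\otimes\rho))$.

The functions $\psi_j=\sqrt G\,z^{j+1}D(z)$, $j\ge0$, form an orthonormal basis for the positive frequencies in $L^2(1/\rho)$. They satisfy $\int\psi_i\psi_j/\rho=A_{ij}$. The two families $\psi_i\otimes\bar\psi_j$ and $\bar\psi_i\otimes\psi_j$ thus span the mixed frequencies, with Gram operator

$$\begin{pmatrix}I&A\otimes A\\A\otimes A&I\end{pmatrix}.$$

This operator is invertible because $\rho$ is bounded above and below, so $\|A\|<1$.

The pairings of $\sin(x_1-x_2)$ with the two families form the vector $\frac G{2i}(\mathbf e\otimes\mathbf e,-\mathbf e\otimes\mathbf e)$. Those of $z_1\bar z_2$ form $G(\mathbf e\otimes\mathbf e,0)$. The squared supremum is the quadratic form of the inverse Gram operator at these vectors. Expanding the inverse in powers of $A\otimes A$ gives both formulas. ∎

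### S5. A cubic inequality from plane partitions

**Lemma S2.** For all $0<q<1$ and $0<s<1$,

$$\big\langle(I-sA^2)^{-1}\mathbf e,\mathbf e\big\rangle^3\le\frac2{1-s}.$$

*Proof.* Set

$$Q_k=I-sA_k^2,\quad Z_k=\det Q_k,\quad v_k=Q_k^{-1}\mathbf e,\quad r_k=\langle v_k,\mathbf e\rangle,\quad\gamma_k=A_{k-1}\mathbf e .$$

We must bound $r_1$. For a sequence $v$, write $v[p]=\sum_iv_ip^i$.

The Hankel structure gives $Q_k=Q_{k-1}+s\gamma_k\gamma_k^\top$, so $r_k\le r_{k-1}$. It also shows that deleting the first row and column of $Q_{k-1}$ leaves $Q_k$, and that the rest of the first column is $-sA_k\gamma_k$. Hence

$$r_k=Z_{k+1}/Z_k,\qquad v_{k-1}=r_{k-1}\big(1,\ sA_kQ_k^{-1}\gamma_k\big). \tag{6}$$

*Step 1: a Schur recursion.* This step is a form of the classical Schur algorithm [10]. Put $\tilde v_k=\sqrt s\,A_kv_k$ and $\alpha_k=\langle\tilde v_{k-1},\mathbf e\rangle/r_{k-1}$.

Since $1+s\gamma_k^\top Q_{k-1}^{-1}\gamma_k=r_{k-1}$, the Sherman–Morrison formula gives

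$$v_k=v_{k-1}-\alpha_k\tilde v_{k-1},\qquad r_k=(1-\alpha_k^2)\,r_{k-1}.$$

In particular $|\alpha_k|<1$. Apply $\sqrt s\,A_{k-1}$ to the first identity. Deleting the first row of $A_{k-1}$ leaves $A_k$, so we get $(0,\tilde v_k)=\tilde v_{k-1}-\alpha_kv_{k-1}$. Therefore

$$v_k[p]\pm p\,\tilde v_k[p]=(1\mp\alpha_k)\big(v_{k-1}[p]\pm\tilde v_{k-1}[p]\big).$$

As $k\to\infty$, we have $v_k[p]\to1$ and $\tilde v_k[p]\to0$. Downward induction then gives $|\tilde v_k[p]|<v_k[p]$ for all $k$. Solving the recursion at $k=0$ yields

$$\frac{r_0}{r_{-1}}\,v_{-1}[p]=v_0[p]+\alpha_0\,p\,\tilde v_0[p]\le2v_0[p]. \tag{7}$$

*Step 2: two slices of a plane partition.* A plane partition $\Lambda$ is a finite down-closed set of boxes in $\{1,2,\dots\}^3$. Let $\Lambda_{ij}$ be its column heights, and give it probability proportional to $q^{|\Lambda|}$.

We use a theorem of Okounkov and Reshetikhin [11, Theorem 1 and Eq. (23)]; see also [17, Eq. (3.3)]. For $\nu\ge0$, the set $\{\Lambda_{i,i+\nu}-i:i\ge1\}$ is a determinantal process with kernel

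$$K^\nu(i,j)=\sum_{l\ge1}[z^{i+l}]B_\nu\cdot[z^{-j-l}]B_\nu^{-1},\qquad B_\nu(z)=\frac{D(1/z)}{D(q^\nu z)}.$$

Here $[z^k]$ denotes a Laurent coefficient. Since $B_0=b$, $B_1=(1-pz)b$ and $1/b(z)=b(1/z)$, summation by parts gives

$$K^0(i,j)=\sum_{l\ge1}b_{i+l}b_{j+l},\qquad K^1(i,j)=K^0(i,j)-b_i\sum_{l\ge1}p^lb_{j+l}.$$

On $\{k,k+1,\dots\}$, these kernels are $A_k^2$ and $A_k^2-\gamma_k(A_k\mathbf p)^\top$, where $\mathbf p=(p,p^2,\dots)$.

Let $N_k^\nu=\#\{i\ge1:\Lambda_{i,i+\nu}\ge i+k\}$. The expectation of $(1-s)^{N_k^\nu}$ is the determinant of $I-sK^\nu$ on $\{k,k+1,\dots\}$. The rank-one determinant formula and (6) give

$$\mathbb E(1-s)^{N_k^0}=Z_k,\qquad\mathbb E(1-s)^{N_k^1}=Z_k\,\frac{v_{k-1}[p]}{r_{k-1}}. \tag{8}$$

*Step 3: symmetry.* The law of $\Lambda$ is invariant under permutations of the three axes.

The variable $N_0^1$ counts the boxes $(i,i+1,i)$ in $\Lambda$, and $N_1^0$ counts the boxes $(i,i,i+1)$. So they have the same law. Likewise $N_1^1$ counts the boxes $(i,i+1,i+1)$, and $N_{-1}^0-1$ counts the boxes $(i+1,i+1,i)$. By (8) and (6), these two equalities in law become

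$$\frac{v_{-1}[p]}{r_{-1}}=\frac{Z_1}{Z_0}=r_0,\qquad v_0[p]=\frac{r_0Z_{-1}}{(1-s)Z_1}=\frac1{(1-s)\,r_{-1}}.$$

Substitution in (7) gives $r_0^2r_{-1}\le2/(1-s)$. Finally, $r_1\le r_0\le r_{-1}$. ∎

### S6. Proofs of Theorem 6 and Corollary 7

**Uniform bounds in (i).** The even moments $\mathfrak m_{2j}$ are nonnegative and nonincreasing, and $|\mathfrak m_{2j+1}|\le\mathfrak m_{2j}$. Lemma S2 gives

$$\mathfrak m_{2j}\sum_{i\le j}s^i\le\Big(\frac2{1-s}\Big)^{1/3}.$$

Take $s=j/(j+1)$ for $j\ge1$, and recall that $\mathfrak m_0=1$. Then

$$\mathfrak m_{2j}\le\frac{2^{1/3}}{1-e^{-1}}\,(j+1)^{-2/3}\le2(j+1)^{-2/3}. \tag{9}$$

Hence $1\le\sum_j\mathfrak m_j^2\le8\zeta(4/3)<30$. Lemma S1 gives the stated bounds.

**The limit in (i).** Write $b(e^{ix})=e^{i\vartheta(x)/\sigma^2}$. By Riemann sums,

$$\sigma^2\log D(z)\to\int_0^\infty\log(1-e^{-y}z)\,dy$$

locally uniformly on $\mathbb C\setminus[1,\infty)$. Away from $x=0$, it follows that $\vartheta''$ stays locally bounded and

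$$\vartheta'(x)\to-2\log|2\sin(x/2)|$$

locally uniformly. This limit is positive on $E=\{0<|x|<\pi/3\}$ and negative for $\pi/3<|x|\le\pi$.

Let $\chi$ be smooth with compact support in $E$. One integration by parts bounds the $k$th Fourier coefficient of $b\chi$ by $C/(\sigma^{-2}+|k|)$ for $k\le0$. The squares of these bounds sum to $O(\sigma^2)$. If $\chi$ is supported where the limit is negative, the same holds for $k\ge0$.

Let $P_+$ project onto the positive frequencies. By density, $\bar bP_+b$ converges strongly to multiplication by $1_E$. The same integration by parts shows that $b_k\to0$ for each fixed $k$.

Identify the $i$th coordinate vector with $z^{-i-1}$. Then $A^2$ is the compression of $\bar bP_+b$ to the negative frequencies. So $A^2$ converges strongly to the Toeplitz operator $\mathsf T$ with symbol $1_E$, while $A\mathbf e\to0$ weakly.

Szegő's formula [10] says that the corner entry of the inverse of a Toeplitz operator with positive symbol is the reciprocal of the geometric mean of that symbol. Since $E$ is one third of the circle,

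$$\langle(I-s\mathsf T)^{-1}\mathbf e,\mathbf e\rangle=(1-s)^{-1/3}.$$

Therefore $\mathfrak m_{2j}\to(1/3)_j/j!$, where $(\cdot)_j$ is the rising factorial. Also $\mathfrak m_{2j+1}=\langle A^{2j}\mathbf e,A\mathbf e\rangle\to0$. By (9), dominated convergence applies, and Gauss's summation formula gives

$$\sum_j\mathfrak m_j^2\to{}_2F_1\big(\tfrac13,\tfrac13;1;1\big)=\frac{\Gamma(1/3)}{\Gamma(2/3)^2}.$$

The modular transformation of the Dedekind eta function gives $G^2\sim2\pi\sigma^{-2}e^{-\pi^2/(3\sigma^2)}$. This proves (i).

**Lower bound in (ii).** Reorder the variables so that $f$ has a frequency with positive first entry and negative second entry. Expand $f$ in powers of $z_1$ and $z_2$, with coefficients depending on $x'=(x_3,\dots,x_d)$. Among the nonzero terms $f_{kl}(x')z_1^k\bar z_2^{\,l}$ with $k,l\ge1$, choose one that maximizes $k+l$.

For fixed $x'$, use $\psi_{k-1}\otimes\bar\psi_{l-1}$ as the test function in the duality of Lemma S1. It meets only the chosen term. Hence

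$$\mathcal E_\sigma(f)\ge G^2\,\mathbb E|f_{kl}(x')|^2>0 .$$

A nonzero trigonometric polynomial vanishes to finite order at any point. So the expectation is at least $\sigma^C$ for small $\sigma$.

**Upper bound in (ii): reduction to two variables.** Since $\mathcal E_\sigma^{1/2}$ is a seminorm, it suffices to treat one mixed monomial $z^k$. Drop the variables with $k_i=0$, and let $I_\pm=\{i:\pm k_i>0\}$.

Consider the real closed span of $1,z,z^2,\dots$ in $L^2(\rho)$. On it, the symmetric form $\int\varphi\varphi'\rho$ is compact, because its matrix in the monomials has rapidly decaying entries. There is thus an orthonormal basis $(\varphi_j)$ with

$$\int\varphi_i\varphi_j\rho=c_j\delta_{ij},\qquad|c_j|\le1 .$$

The spaces $\operatorname{span}\{\varphi_j,\bar\varphi_j\}$ are mutually orthogonal. The complexified $\mathcal V$ is the closed span of the products $\bigotimes_i\varphi_{j_i}$ and their conjugates.

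Expand each $z^{|k_i|}$ in this basis. Its squared coefficients sum to 1, and so define the law of an index $j_i$. Take these indices to be independent. The monomial $z^k$ is a combination of the products $\bigotimes_{I_+}\varphi_{j_i}\otimes\bigotimes_{I_-}\bar\varphi_{j_i}$, each lying in its own orthogonal block. A $3\times3$ Gram determinant in each block gives

$$\mathcal E_\sigma(z^k)=\mathbb E\,\frac{s_+s_-}{s_++s_--s_+s_-},\qquad s_\pm=1-\prod_{i\in I_\pm}c_{j_i}^2,$$

with $0/0=0$. The fraction lies between $\frac12\min(s_+,s_-)$ and $\min(s_+,s_-)$. Moreover,

$$\min(s_+,s_-)\le\sum_{i\in I_+}\sum_{i'\in I_-}\min\big(1-c_{j_i}^2,\ 1-c_{j_{i'}}^2\big).$$

Applying the same formula to each pair of variables yields

$$\mathcal E_\sigma(z^k)\le2\sum_{i\in I_+}\sum_{i'\in I_-}\mathcal E_\sigma\big(z_i^{k_i}z_{i'}^{k_{i'}}\big).$$

**Upper bound in (ii): reduction to the lowest frequency.** For $\sigma\le1$, we have $\rho(x)\asymp\sigma^{-1}\exp(-\operatorname{dist}(x,\pi)^2/2\sigma^2)$, with distance measured on the circle. Thus $\rho(x+y)\le C\rho(x)$ whenever $|y|\le\sigma^2$.

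Convolve the optimal residual of $z_1\bar z_2$ with a smooth probability density of width $\sigma^2$. The result is $(1+o(1))z_1\bar z_2$ minus a smooth element of $\mathcal V$. Its derivatives of order $j$ have weighted norm at most $C\sigma^{-2j}\mathcal E_\sigma(z_1\bar z_2)^{1/2}$.

The operators $z_1\partial_{x_1}$ and $\bar z_2\partial_{x_2}$ never turn an unmixed frequency into a mixed one, because each annihilates the terms whose relevant frequency is zero. Applying them $k-1$ and $l-1$ times sends $z_1\bar z_2$ to a nonzero multiple of $z_1^k\bar z_2^{\,l}$. By Lemma S1 and (9),

$$\mathcal E_\sigma(z_1^k\bar z_2^{\,l})\le C\sigma^{-4(k+l-2)}\,\mathcal E_\sigma(z_1\bar z_2)\le C\sigma^{-4(k+l-2)}G^2 .$$

This proves (ii). ∎

**Proof of Corollary 7.** Given $g_t$, the expected regret at step $t$ is at least $\mathcal E_\sigma(f)$. The lower bound above shows that $\mathcal E_\sigma(f)>0$ for every $\sigma>0$. ∎
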